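# Pointwise Convergence of Dykstra's Algorithm in L² for Any Number of Intersecting, Shifted Isotonic Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's algorithm finds the projection onto the intersection of $r$ closed, convex subsets of $L^2$ having a common point, and it is known to converge in norm. We determine its pointwise behavior. The iterates differ from the solutions of a quadratic penalty problem by a sequence which tends to zero almost everywhere and has square integrable quadratic variation. When the sets are lattices, and in particular when they are shifted isotonic cones, it follows for every $r$ that the iterates converge almost everywhere and obey a maximal inequality whose constant depends only on $r$. This is a nonlinear extension of the theorem of Delyon and Delyon on products of conditional expectations. Shifted isotonic cones also obey a jump inequality, and for them the exponent 2 in the maximal inequality cannot be lowered. For general sets, almost everywhere convergence holds if the gap in the penalty problem is $O((\log\log t)^{-2-\delta})$ with $\delta>0$, and it can fail when $\delta=0$.

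Key words and phrases: Least squares projections, isotonic regression, translations, $\sigma$-lattices, maximal inequalities, penalty methods.

AMS Classification numbers: Primary: 41A65; Secondary: 47H25, 60F15, 90C25.

## 1. Introduction.

A restricted least squares estimate is usually read one point at a time. An isotonic regression on several variables, for instance, is consulted for its values at particular design points (see Barlow, Bartholomew, Bremner and Brunk (1972)). When the estimate is computed by iteration, convergence in mean square does not say how far, or how often, an individual value strays on the way. In finite dimensions one wants bounds on these excursions which do not depend on the dimension. In $L^2$ it is not even clear that the individual values converge.

Dykstra (1983) gave a cyclic procedure for projecting onto an intersection of convex cones. Dykstra (1984) showed that the cones may be translated separately, provided that they still meet. Boyle and Dykstra (1986) proved norm convergence for closed, convex sets in Hilbert space. Later work on rates, such as Deutsch and Hundal (1994) and Wang and Pong (2023), also measures the error in norm.

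For subspaces the procedure reduces to cyclic projections, and here there is a pointwise theory. Burkholder and Chow (1961) proved almost everywhere convergence for two alternating conditional expectations of a square integrable function (see also Stein (1961)). The case of three or more, conjectured by Burkholder, was settled by Delyon and Delyon (1999) in $L^2$ and by Cohen (2007) in $L^p$, $p>1$. Le Merdy and Xu (2012) obtained variation inequalities for a class of operators which includes these products. All of this work rests on linearity. The closest nonlinear result is that of Landers and Rogge (1980), who proved almost everywhere convergence of the projections of a fixed function onto a monotone sequence of closed, convex lattices.

Our aim is a pointwise theory of the nonlinear algorithm for any number of sets. Let $C_1,\dots,C_r\subset L^2$ be closed and convex with nonempty intersection. Let $g^*$ be the projection of $g$ onto the intersection, let $\rho=\|g-g^*\|$, and let $g_n$ be the iterates. We prove the following.

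1. The iterates are equiconvergent almost everywhere with the minimizers of $\|f-g\|^2+t\sum_i d(f,C_i)^2$, where $t$ is the number of the current cycle rounded down to a power of two (Theorem 4.1). No further assumption on the sets is needed.
2. If the sets are lattices, then $g_n\to g^*$ almost everywhere and $\|\sup_n|g_n-g^*|\,\|\le(800r+3)\rho$ (Theorem 5.1). If they are shifted isotonic cones, the number of jumps of size $\lambda$ has integral $O(r^2\rho^2/\lambda^2)$ (Theorem 5.2).
3. Without the lattice property, $g_n\to g^*$ almost everywhere if the penalized minimum is within $O((\log\log t)^{-2-\delta})$ of $\rho^2$ for some $\delta>0$ (Theorem 5.3). This fails for $\delta=0$ (Example 6.1).

The main difficulty arises when $r\ge3$. With two sets, a cycle acts on the last increment as a nonexpansive map. That argument is not available for more sets, and we replace it with a fractional smoothness estimate in the cycle number (Lemma 4.3).

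The second result covers monotonicity in each of several variables, bounds $a\le f\le b$, and, on a finite set, systems of constraints
$$f(\omega)-f(\omega')\le c(\omega,\omega').$$
Shifts matter here. Intersecting shifted subspaces can be unshifted by a change of origin, so for conditional expectations the maximal inequality holds for all $p>1$. With one shifted isotonic cone it can fail for every $p<2$ (Example 6.2).

## 2. Notation and Setting.

Let $(\Omega,\mathcal F,\mu)$ be a $\sigma$-finite measure space, and let $H$ be real $L^2(\mu)$, with inner product $(f,h)$ and norm $\|f\|$. A finite $\Omega$ with weights $w_i$ gives the setting of Dykstra (1984). The space $H^r$ carries the sum of the inner products of its factors.

For a nonempty closed, convex set $C$, we write $P(f|C)$ for the projection of $f$ and $d(f,C)$ for the distance. A vector $y$ is *normal* to $C$ at $z\in C$ if $(y,h-z)\le0$ for all $h\in C$. Thus $f-P(f|C)$ is normal to $C$ at $P(f|C)$.

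We call $C$ a *lattice* if it contains the pointwise maximum $f\vee h$ and minimum $f\wedge h$ of any two of its members. Following Murota (2003), we call it *$L^\natural$-convex* if
$$f\vee(h-\lambda)\in C\quad\text{and}\quad h\wedge(f+\lambda)\in C\tag{2.1}$$
for all $f,h\in C$ and all constants $\lambda\ge0$. Taking $\lambda=0$ shows that such a set is a lattice. Both properties are preserved by intersections and by translation through any $b\in H$.

A $\sigma$-lattice $\mathcal L\subset\mathcal F$ is a family containing $\emptyset$ and $\Omega$ and closed under countable unions and intersections. Its *isotonic cone* $K$ consists of those $f\in H$ having a version with $\{f>a\}\in\mathcal L$ for all real $a$. Projection onto $K$ is conditional expectation given $\mathcal L$ (see Brunk (1965)). The cone $K$ satisfies (2.1), and so do the cones $\{f\ge0\}$ and $\{f\le0\}$. Hence so do all their shifts.

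The *quadratic variation* of a real sequence $a$ is the seminorm
$$V(a)=\sup_{n_0<n_1<\dots<n_L}\Big(\sum_{l=1}^L|a_{n_l}-a_{n_{l-1}}|^2\Big)^{1/2}.$$
If $a$ takes constant values $\alpha_1,\alpha_2,\dots$ on disjoint intervals and vanishes elsewhere, then
$$V(a)^2\le4\sum_l\alpha_l^2,\tag{2.2}$$
because each interval contains an endpoint of at most two nonzero increments. If $a$ is a sum of sequences $a^{(l)}$ with disjoint supports, then
$$V(a)^2\le2\sum_lV(a^{(l)})^2,\tag{2.3}$$
because each increment involves at most two of them.

The *jump count* $J_\lambda(a)$ is the supremum of the numbers $L$ for which there are $n_1<n_1'\le n_2<\dots\le n_L<n_L'$ with every $|a_{n_l'}-a_{n_l}|\ge\lambda$. Clearly
$$J_\lambda(a+a')\le J_{\lambda/2}(a)+J_{\lambda/2}(a'),\qquad\lambda^2J_\lambda(a)\le V(a)^2.\tag{2.4}$$
For sequences of functions, $V$ and $J_\lambda$ are computed at each $\omega$. A number is *dyadic* if it is one of $1,2,4,\dots$.

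## 3. The Algorithm.

Throughout, $r\ge2$, the sets $C_1,\dots,C_r\subset H$ are closed and convex with nonempty intersection, and $g\in H$. We put
$$g^*=P\Big(g\,\Big|\bigcap_iC_i\Big),\qquad\rho=\|g-g^*\|.$$
Begin with $g_{0,r}=g$ and $y_{0,i}=0$. In cycle $k\ge1$, set $g_{k,0}=g_{k-1,r}$, and for $i=1,\dots,r$ set
$$g_{k,i}=P(g_{k,i-1}+y_{k-1,i}\,|\,C_i),\qquad y_{k,i}=g_{k,i-1}+y_{k-1,i}-g_{k,i}.\tag{3.1}$$
The vector $y_{k,i}$ is the negative of Dykstra's increment $I_{k,i}$, and it is normal to $C_i$ at $g_{k,i}$. When $n=(k-1)r+i$ with $1\le i\le r$, we write $g_n=g_{k,i}$, and we let $t(n)$ be the largest dyadic number not exceeding $k$.

We shall compare the algorithm with the penalty problem. For $t>0$ let
$$\Phi_t(f)=\|f-g\|^2+t\sum_{i=1}^rd(f,C_i)^2.\tag{3.2}$$
Denote its unique minimizer by $u_t$. Put $e(t)=\Phi_t(u_t)$, and call $\gamma(t)=\rho^2-e(t)$ the *gap*. Since $\Phi_t(g^*)=\rho^2$, we have $0\le\gamma(t)\le\rho^2$.

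**Lemma 3.1.** *The gap decreases to zero as $t\to\infty$. For $f\in H$ and $s\le t$,*
$$\Phi_t(f)\ge e(t)+\|f-u_t\|^2,\tag{3.3}$$
$$\|u_s-u_t\|^2\le\gamma(s)-\gamma(t),\qquad\|u_t-g^*\|^2\le\gamma(t).\tag{3.4}$$

**Proof.** Inequality (3.3) holds because $\Phi_t-\|\cdot\|^2$ is convex. Combining it with $\Phi_s(u_t)\le e(t)$ and with $\Phi_t(g^*)=\rho^2$ gives (3.4). Thus $\gamma$ is nonincreasing and $u_t$ converges in norm. The limit lies in every $C_i$ and within distance $\rho$ of $g$, so it is $g^*$. Finally, $e(t)\ge\|u_t-g\|^2\to\rho^2$. ∎

## 4. Proof of Equiconvergence.

After translating $g$ and all the sets by $-g^*$, we may assume in this section that $g^*=0$. Write
$$x_k=g_{k,r},\qquad y_k=(y_{k,1},\dots,y_{k,r}),\qquad v_k=y_k-y_{k-1},$$
so that $v_{k,i}=g_{k,i-1}-g_{k,i}$. For $v\in H^r$ define
$$Av=\sum_iv_i,\qquad(Uv)_i=\sum_{j>i}v_j,\qquad N=A^*A-2U.$$
Then $N=\mathrm{Id}+S$, where $S=U^*-U$ is skew. In particular $(Nv,v)=\|v\|^2$. The numbers $\|A\|^2$, $\|U\|$, $\|S\|$ and $\|N\|$ are all at most $r$. From (3.1),
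$$x_k=g-Ay_k,\qquad g_{k,i}=x_k+(Uv_k)_i,\qquad2g_{k,i}=x_{k-1}+x_k-(Nv_k)_i.\tag{4.1}$$

The first lemma uses the dual objective of Han (1988) and Gaffke and Mathar (1989).

**Lemma 4.1.** *We have $\sum_k\|v_k\|^2\le\rho^2$. For all integers $k,D\ge1$,*
$$\|x_{k+D}-x_k\|^2\le\|Av_k\|^2+2\sum_{j=1}^D\big(N(v_k-v_{k+j}),v_{k+j}\big),\tag{4.2}$$
$$\|Av_{k+1}\|^2\le-\big(U(v_k-v_{k+1}),v_{k+1}\big).\tag{4.3}$$

**Proof.** Put $F_0=\rho^2$, and $F_k=\|x_k\|^2+2\sum_i(y_{k,i},g_{k,i})$ for $k\ge1$. Since $0\in C_i$, normality gives $F_k\ge0$. It also gives $(y_{m,i},g_{m,i})\ge(y_{m,i},g_{k,i})$ for $m,k\ge1$. Recalling that $y_0=0$ and using (4.1), we find for $k\ge1$ and $m\ge0$ that
$$\begin{aligned}F_m-F_k&\ge\|x_m\|^2-\|x_k\|^2+\sum_i(2g_{k,i},\,y_{m,i}-y_{k,i})\\&=(x_m-x_k,\,x_m-x_{k-1})-(Nv_k,\,y_m-y_k).\end{aligned}$$
The choice $m=k-1$ yields $F_{k-1}-F_k\ge\|v_k\|^2$, which proves the first claim.

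Now take $m=k+D$ and put $a=x_{k+D}-x_k$. We have $F_m-F_k\le-\sum_{j=1}^D(Nv_{k+j},v_{k+j})$, and so
$$(a,\,a-Av_k)\le\sum_{j=1}^D\big(N(v_k-v_{k+j}),v_{k+j}\big).$$
The left side is at least $\frac12\|a\|^2-\frac12\|Av_k\|^2$, which gives (4.2). When $D=1$, the left side equals $2\|Av_{k+1}\|^2+(A^*A(v_k-v_{k+1}),v_{k+1})$, which gives (4.3). ∎

For dyadic $t$, let $B_t=\{t,\dots,2t-1\}$, and let $\bar x_t$ be the mean of $x_k$ over $k\in B_t$. In the next proof, Hardy's inequality does the work of the subsequence lemma in Dykstra (1984).

**Lemma 4.2.** $\displaystyle\sum_{t\text{ dyadic}}\|\bar x_t-u_t\|^2\le10r\rho^2.$

**Proof.** Define $w_t\in H^r$ by $w_{t,i}=t(u_t-P(u_t|C_i))$. This vector is normal to $C_i$ at $u_t-w_{t,i}/t$, and the equation $\nabla\Phi_t(u_t)=0$ reads $u_t=g-Aw_t$. Since
$$e(t/2)\le\Phi_{t/2}(u_t)=e(t)-\frac{\|w_t\|^2}{2t},$$
telescoping gives $\sum_{t\text{ dyadic}}\|w_t\|^2/t\le2\rho^2$.

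By normality, $(y_{k,i}-w_{t,i},\,g_{k,i}-u_t+w_{t,i}/t)\ge0$. Sum over $i$, and use (4.1) together with $A(y_k-w_t)=u_t-x_k$. The result is
$$\|x_k-u_t\|^2\le(y_k-w_t,\,Uv_k+w_t/t).$$
For $k\in B_t$ put $a_k=\|y_k\|/t$ and $c_k=\|w_t\|/t$. Then
$$\sum_t\|\bar x_t-u_t\|^2\le\sum_t\frac1t\sum_{k\in B_t}\|x_k-u_t\|^2\le\sum_k(a_k+c_k)(r\|v_k\|+c_k).$$
We have shown that $\sum c_k^2\le2\rho^2$. Since $a_k\le\frac2k\sum_{j\le k}\|v_j\|$, Hardy's inequality gives $\sum a_k^2\le16\rho^2$. By Cauchy–Schwarz the last sum is at most $(4+\sqrt2)(r+\sqrt2)\rho^2\le10r\rho^2$. ∎

It remains to control the motion within a block. We do this by showing that $x_k$ has slightly more than half a derivative in $k$. The argument is related to the use of fractional time derivatives for parabolic equations by Kaplan (1966) and by Auscher, Bortz, Egert and Saari (2019). Its last step is a form of the hole-filling device of Widman (1971).

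**Lemma 4.3.** *Let $T$ be dyadic and let $E_T=\sum_{T<k<6T}\|v_k\|^2$. Then*
$$\sum_{\substack{D\le T\\D\text{ dyadic}}}\Big(\frac1D\sum_{k\in B_{2T}}\|x_{k+D}-x_k\|^2\Big)^{1/2}\le225\,r\sqrt{E_T}.\tag{4.4}$$

**Proof.** Write $E=E_T$. Let $\chi_k$ equal $0$ for $k\le T$ and for $k\ge5T$, equal $1$ for $2T\le k\le4T$, and be linear in between. Thus $|\chi_k-\chi_l|\le|k-l|/T$. Put
$$\tilde v_k=\chi_kv_k\quad(k\in\mathbb Z),\qquad X(D)=\sum_k\chi_k^2\|x_{k+D}-x_k\|^2,$$
with the understanding that $\tilde v_k=0$ for $k\le T$.

*Localization.* For a bounded operator $M$ on $H^r$ and $1\le j\le T$, define
$$Q_M(j)=\sum_k\chi_k^2\big(M(v_k-v_{k+j}),v_{k+j}\big),\qquad\tilde Q_M(j)=\sum_{k\in\mathbb Z}\big(M(\tilde v_k-\tilde v_{k+j}),\tilde v_{k+j}\big).$$
Their difference is
$$\sum_k\chi_k(\chi_k-\chi_{k+j})(Mv_k,v_{k+j})+\sum_l(\chi_l^2-\chi_{l-j}^2)(Mv_l,v_l).$$
Only vectors $v_l$ with $T<l<6T$ contribute, so
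$$|Q_M(j)-\tilde Q_M(j)|\le3\|M\|\,jE/T.\tag{4.5}$$

*Fourier transform.* In the complexification of $H^r$, let $\hat v(\xi)=\sum_k\tilde v_ke^{-ik\xi}$. Let $\nu$ be the measure $\|\hat v(\xi)\|^2d\xi/2\pi$ on $[-\pi,\pi]$. Its total mass is at most $E$. By Parseval's formula,
$$\tilde Q_M(j)=\frac1{2\pi}\int(e^{-ij\xi}-1)(M\hat v,\hat v)\,d\xi.$$
Since $S$ is skew, $(N\hat v,\hat v)=(1+i\beta(\xi))\|\hat v\|^2$, where $\beta$ is real and $|\beta|\le r$. Therefore
$$\tilde Q_N(j)=\int(\cos j\xi-1+\beta\sin j\xi)\,d\nu,\qquad|\tilde Q_U(1)|\le r\int|\xi|\,d\nu.\tag{4.6}$$
From (4.3), (4.5) and (4.6),
$$\sum_k\chi_k^2\|Av_k\|^2\le\sum_k\chi_k^2\|Av_{k+1}\|^2+\frac{2rE}T\le r\int|\xi|\,d\nu+\frac{5rE}T.$$
Now let $1\le D\le T$. Multiply (4.2) by $\chi_k^2/D$ and sum over $k$. The last three numbered or displayed estimates give
$$\frac{X(D)}D+\int\frac2D\sum_{j=1}^D(1-\cos j\xi)\,d\nu\le r\int\Big(\frac{|\xi|}D+\frac2D\Big|\sum_{j=1}^D\sin j\xi\Big|\Big)d\nu+\frac{11rDE}T.$$
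We have $|\sum_{j=1}^De^{ij\xi}|\le\pi/|\xi|$. Hence the nonnegative integrand on the left is at least $1$ when $D|\xi|\ge7$. Put $\kappa(s)=\min(s,1/s)$. Using also $|\sin j\xi|\le D|\xi|$ and $|\xi|\le\pi$, we see that the integrand on the right is at most $(\pi^2+2\pi)\kappa(D|\xi|)$. Thus
$$\frac{X(D)}D+\nu\{D|\xi|\ge7\}\le17r\int\kappa(D|\xi|)\,d\nu+\frac{11rDE}T.\tag{4.7}$$

*Absorption.* Let $\Lambda=204r$, and define $\varepsilon$ by $1-2^{-\varepsilon}=1/\Lambda$. Then $0<\varepsilon<1/4$. In what follows $D$ runs over the dyadic numbers not exceeding $T$. Summing geometric series gives
$$\sum_DD^{-\varepsilon}\kappa(D|\xi|)\le6|\xi|^\varepsilon,\qquad\sum_DD^{1-\varepsilon}/T\le4T^{-\varepsilon}.$$
For $\xi\ne0$, let $D_0$ be the least dyadic number with $D_0|\xi|\ge7$. Then $D_0<14/|\xi|$, and $14^{-\varepsilon}>1/2$. Consequently
$$\sum_{D:\,D|\xi|\ge7}D^{-\varepsilon}\ge\Lambda\big(D_0^{-\varepsilon}-(2T)^{-\varepsilon}\big)\ge\Lambda\big(\tfrac12|\xi|^\varepsilon-T^{-\varepsilon}\big).$$
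(If $D_0>T$, the sum is empty and the middle expression is nonpositive.)

Multiply (4.7) by $D^{-\varepsilon}$ and sum over $D$. The finite quantity $102r\int|\xi|^\varepsilon d\nu$ appears on both sides and cancels. What remains is
$$\sum_D(T/D)^\varepsilon\,\frac{X(D)}D\le(\Lambda+44r)E=248rE.$$
Since $\sum_D(D/T)^\varepsilon\le\Lambda$, Cauchy–Schwarz gives
$$\sum_D(X(D)/D)^{1/2}\le(204\cdot248)^{1/2}\,r\sqrt E\le225\,r\sqrt E.$$
This implies (4.4), because $\chi_k=1$ on $B_{2T}$. ∎

We can now prove the theorem on which the others depend.

**Theorem 4.1.** *Let $C_1,\dots,C_r\subset H$ be any closed, convex sets with nonempty intersection, let $g\in H$, and put $R_n=g_n-u_{t(n)}$. Then $R_n\to0$ almost everywhere, and*
$$\big\|\sup_n|R_n|\,\big\|\le\|V(R)\|\le800\,r\rho.\tag{4.8}$$

**Proof.** For $n=(k-1)r+i$ and $t=t(n)$, write $R=R'+R''+R'''$, where
$$R_n'=g_{k,i}-x_k,\qquad R_n''=x_k-\bar x_t,\qquad R_n'''=\bar x_t-u_t.$$
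By (4.1), $\sum_n\|R_n'\|^2=\sum_k\|Uv_k\|^2\le r^2\rho^2$. Hence $R_n'\to0$ almost everywhere, and (2.2) gives $\|V(R')\|\le2r\rho$. Likewise, Lemma 4.2 shows that $R_n'''\to0$ almost everywhere and that $\|V(R''')\|\le2\sqrt{10r}\,\rho\le5r\rho$.

The sequence $R''$ is constant during each cycle and vanishes during the first. Let $R^{(T)}$ agree with it on the cycles $k\in B_{2T}$ and vanish elsewhere. For dyadic $D\le T$, divide $B_{2T}$ into consecutive intervals of length $D$, and also into consecutive intervals of length $2D$. Let $h_D(k)$ be the mean of $x$ over the short interval containing $k$, minus its mean over the long interval containing $k$. Put $h_D=0$ off $B_{2T}$. Then $R^{(T)}=\sum_Dh_D$.

On the two halves $I',I''$ of a long interval, $h_D$ takes the values
$$\mp\frac1{2D}\sum_{k\in I'}(x_{k+D}-x_k).$$
So (2.2) and Cauchy–Schwarz give, at each $\omega$,
$$V(h_D)^2\le\frac2D\sum_{k\in B_{2T}}|x_{k+D}-x_k|^2.$$
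By Lemma 4.3, $\|V(R^{(T)})\|\le225\sqrt2\,r\sqrt{E_T}$. Each $k$ satisfies $T<k<6T$ for at most three dyadic $T$, so $\sum_TE_T\le3\rho^2$. Therefore
$$\sum_T\|V(R^{(T)})\|^2\le6\cdot225^2r^2\rho^2.$$
As $\max_n|R_n^{(T)}|\le V(R^{(T)})$, it follows that $R_n''\to0$ almost everywhere. By (2.3), $\|V(R'')\|\le780r\rho$.

Adding the three bounds proves the second inequality in (4.8). The first holds because $R_n\to0$. ∎

The functions $u_t$ do not depend on how the sets are numbered. Thus, up to a null set, the set of $\omega$ at which $g_n(\omega)$ converges is the same for every cyclic order. Theorem 4.1 and Lemma 3.1 also recover norm convergence, by dominated convergence.

## 5. Pointwise Convergence of the Algorithm.

Theorem 4.1 reduces our questions to questions about $u_t$ for dyadic $t$. For lattices we treat the penalized problems much as Landers and Rogge (1980) treat nested sets, by comparing a minimizer with maxima and minima.

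**Theorem 5.1.** *Let $C_1,\dots,C_r\subset H$ be closed, convex lattices with nonempty intersection, for example shifted isotonic cones $K_i-b_i$. Then for every $g\in H$, $g_n\to g^*$ almost everywhere and*
$$\big\|\sup_n|g_n-g^*|\,\big\|\le(800r+3)\,\|g-g^*\|.\tag{5.1}$$

**Proof.** For real numbers $a,a',p,p'$, the rearrangement inequality gives
$$(a\vee a'-p\vee p')^2+(a\wedge a'-p\wedge p')^2\le(a-p)^2+(a'-p')^2.\tag{5.2}$$
Apply this pointwise to $f$, $h$ and their projections onto $C_i$. The maximum and minimum of the projections lie in $C_i$, so
$$d(f\vee h,C_i)^2+d(f\wedge h,C_i)^2\le d(f,C_i)^2+d(h,C_i)^2.$$
The term $\|f-g\|^2$ satisfies the same relation with equality. Hence
$$\Phi_t(f\vee h)+\Phi_t(f\wedge h)\le\Phi_t(f)+\Phi_t(h).$$
Taking $h=u_t$ and using its minimality, we obtain
$$\Phi_t(f\vee u_t)\le\Phi_t(f),\qquad\Phi_t(f\wedge u_t)\le\Phi_t(f).\tag{5.3}$$

Fix a dyadic $t'$. For dyadic $t\le t'$, let $W_t$ be the maximum of $u_s$ over dyadic $s\in[t,t']$. When $t<t'$ we have $W_t=W_{2t}\vee u_t$, and so
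$$\Phi_t(W_t)\le\Phi_t(W_{2t})\le\Phi_{2t}(W_{2t}).$$
Repeating this gives $\Phi_t(W_t)\le e(t')\le\rho^2$. By (3.3), $\|W_t-u_t\|^2\le\gamma(t)$. The same bound holds for the minimum. Letting $t'\to\infty$ and using (3.4), we get
$$\Big\|\sup_{s\ge t,\ s\text{ dyadic}}|u_s-g^*|\,\Big\|\le(\sqrt2+1)\sqrt{\gamma(t)}.$$
The right side is at most $3\rho$ and tends to zero. Thus $u_s\to g^*$ almost everywhere along dyadic $s$, and Theorem 4.1 completes the proof. ∎

When the $C_i$ are the subspaces determined by $r$ $\sigma$-fields, this is the theorem of Delyon and Delyon. The next result counts the oscillations of the iterates, in the manner of the jump inequalities of martingale and ergodic theory (see Bourgain (1989)).

**Theorem 5.2.** *Let $C_1,\dots,C_r\subset H$ be closed, convex sets which satisfy (2.1) and have nonempty intersection, for example shifted isotonic cones. Then for every $g\in H$ and $\lambda>0$,*
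$$\lambda^2\int J_\lambda\big((g_n)_{n\ge1}\big)\,d\mu\le(1601\,r)^2\,\|g-g^*\|^2.\tag{5.4}$$

**Proof.** Let $\eta=\lambda/6$. For $f,h\in H$ put $\delta=(h-f-\eta)^+$, so that $f+\delta=f\vee(h-\eta)$ and $h-\delta=h\wedge(f+\eta)$. Apply (5.2) to $f$, $h-\eta$, $P(f|C_i)$ and $P(h|C_i)-\eta$. By (2.1),
$$d(f+\delta,C_i)^2+d(h-\delta,C_i)^2\le d(f,C_i)^2+d(h,C_i)^2.$$
Moreover, at each point,
$$(f+\delta-g)^2+(h-\delta-g)^2=(f-g)^2+(h-g)^2-2\eta\delta.$$
It follows that
$$\Phi_t(f+\delta)+\Phi_t(h-\delta)\le\Phi_t(f)+\Phi_t(h)-2\eta\|\delta\|_1.\tag{5.5}$$

For $f\in H$, let $f_1=f\vee(u_t-\eta)$ and $\Pi_tf=f_1\wedge(u_t+\eta)$. Apply (5.5) to the pair $(f,u_t)$ and then to the pair $(u_t,f_1)$. Since $u_t$ minimizes $\Phi_t$, we obtain
$$\Phi_t(\Pi_tf)\le\Phi_t(f)-2\eta\|\Pi_tf-f\|_1.$$
Fix a dyadic $t'$. Put $W_{t'}=u_{t'}$, and $W_t=\Pi_tW_{2t}$ for dyadic $t<t'$. Then
$$2\eta\|W_t-W_{2t}\|_1\le\Phi_{2t}(W_{2t})-\Phi_t(W_t),$$
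and summing gives $2\eta\sum_t\|W_t-W_{2t}\|_1\le\rho^2$.

Since $|W_t-u_t|\le\eta$, a jump of size $3\eta$ in $u_t$ forces $W_t$ to move by at least $\eta$. Letting $t'\to\infty$, we conclude that
$$\int J_{\lambda/2}\big((u_t)_{t\text{ dyadic}}\big)\,d\mu\le\frac{\rho^2}{2\eta^2}=\frac{18\rho^2}{\lambda^2}.$$
By (2.4) and (4.8), the left side of (5.4) is at most $(18+1600^2r^2)\rho^2$. ∎

For sets without order structure, a very slow decay of the gap is enough. The iterated logarithm below is the analogue of the one in Gaposhkin's (1981) ergodic theorem for normal operators.

**Theorem 5.3.** *Let $C_1,\dots,C_r\subset H$ be any closed, convex sets with nonempty intersection, and let $g\in H$. For every integer $m\ge0$,*
$$\Big\|\max_{k\le2^{2^m},\ 1\le i\le r}|g_{k,i}-g^*|\,\Big\|\le(800r+m+2)\rho.\tag{5.6}$$
*If $\sum_mm\,\gamma(2^{2^m})<\infty$, then $g_n\to g^*$ almost everywhere. In particular this holds if $\gamma(t)=O((\log\log t)^{-2-\delta})$ for some $\delta>0$.*

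**Proof.** We use the chaining argument of Rademacher and Menshov. Put $a_j=u_{2^j}$ and $\gamma_j=\gamma(2^j)$. For each $l=0,\dots,m$, divide $[j_0,j_0+2^m]$ into intervals of length $2^l$. By (3.4), the squared norms of the increments of $a$ over these intervals sum to at most $\gamma_{j_0}-\gamma_{j_0+2^m}$. Each difference $a_j-a_{j_0}$ is a sum of at most one increment of each length. Therefore
$$\Big\|\max_{j_0\le j\le j_0+2^m}|a_j-a_{j_0}|\,\Big\|^2\le(m+1)^2(\gamma_{j_0}-\gamma_{j_0+2^m}).\tag{5.7}$$
Taking $j_0=0$, and using (3.4) and (4.8), gives (5.6).

Next take $j_0=2^m$. Summation by parts bounds the sum over $m$ of the right side of (5.7) by $\sum_m(2m+1)\gamma_{2^m}$, which is finite by hypothesis. Also $\sum_m\|a_{2^m}-g^*\|^2\le\sum_m\gamma_{2^m}<\infty$. Hence $a_j\to g^*$ almost everywhere, and Theorem 4.1 applies. ∎

The hypothesis holds whenever Lagrange multipliers exist. Indeed, suppose that $g-g^*=\sum_iz_i$ with $z_i$ normal to $C_i$ at $g^*$. Then $(z_i,f-g^*)\le\|z_i\|\,d(f,C_i)$, so
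$$\Phi_t(f)\ge\rho^2+\sum_i\big(t\,d(f,C_i)^2-2\|z_i\|\,d(f,C_i)\big).$$
This gives $\gamma(t)\le\sum_i\|z_i\|^2/t$.

## 6. Two Examples.

The first example shows that the lattice hypothesis cannot be dropped from Theorem 5.1, and that $\delta=0$ is not allowed in Theorem 5.3. The use of divergent orthogonal series for such purposes goes back to Burkholder (1962).

**Example 6.1.** Tandori (1957) proved that if $c_j>0$ is nonincreasing and $\sum c_j^2\log^2j=\infty$, then there is an orthonormal system $\{\phi_j\}$ on $[0,1]$ for which $\sum c_j\phi_j$ diverges almost everywhere. Take $c_j^2=1/(j\log^3(j+1))$.

Let $\Omega=[0,2]$ with Lebesgue measure. Extend each $\phi_j$ by zero, and let $\{\psi_j\}$ be an orthonormal system supported in $(1,2]$. Let $C_1$ and $C_2$ be the closed spans of the functions
$$(1-2^{-j})^{1/2}\phi_j\pm2^{-j/2}\psi_j,\qquad j\ge1,$$
with one sign for each set. Let $g=\sum c_j\phi_j$, the sum being taken in $H$. Then $g^*=0$. Minimizing (3.2) in each plane spanned by $\phi_j$ and $\psi_j$ gives
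$$u_{2^l}=\sum_j\frac{c_j\phi_j}{1+2^{l-j+1}},\qquad\gamma(2^l)=\sum_j\frac{c_j^2}{1+2^{l-j+1}}.$$
Splitting the last sum at $j=l/2$ shows that $\gamma(t)=O((\log\log t)^{-2})$. Furthermore,
$$\sum_l\Big\|u_{2^l}-\Big(g-\sum_{j\le l}c_j\phi_j\Big)\Big\|^2\le\sum_l\sum_j4^{1-|l-j|}c_j^2<\infty.$$
So $u_{2^l}$ diverges almost everywhere on $[0,1]$. By Theorem 4.1, so does $g_n$.

The second example shows that for $p<2$ there is no constant $c$ such that
$$\mu\{\sup_n|g_n-g^*|>1\}\le c\,\|g-g^*\|_p^p\tag{6.1}$$
for all pairs of intersecting, shifted isotonic cones on finite sets.

**Example 6.2.** Let $q$ be even. Let $\Omega$ consist of a point $o$ of mass $1/q$ and, for $l=1,\dots,q$, points $a_l$ and $a_l'$ of masses $\eta_l$ and $1-\eta_l$, where $0<\eta_l\le1/2$. Put $b_l=2(q-l)$ and
$$C_1=\{f:f(o)\le f(a_l)+b_l\ \text{ for all }l\},\qquad C_2=\{f:f(a_l)=f(a_l')\ \text{ for all }l\}.$$
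Let $g(o)=2q+2$, and let $g=0$ elsewhere.

The projection of $f$ onto $C_1$ takes at $o$ the value $\alpha$ which minimizes
$$q^{-1}(\alpha-f(o))^2+\sum_l\eta_l\big((\alpha-b_l-f(a_l))^+\big)^2.$$
It takes the value $f(a_l)\vee(\alpha-b_l)$ at $a_l$, and it leaves $f(a_l')$ unchanged. The projection onto $C_2$ replaces the values on each pair by their weighted mean. These formulas make sense, and are jointly continuous in $f$ and $\eta$, for all $\eta\in[0,1/2]^q$. Hence every iterate is continuous in $\eta$ on this cube.

Suppose that $\eta_1,\dots,\eta_j$ are positive and the remaining $\eta_l$ are zero. On $o$ and the first $j$ pairs, the iterates are those of the problem restricted to these points, and they converge to its solution. With $\theta_j=2(j+1)/(q+1)$, that solution equals $b_j+\theta_j$ at $o$, equals $\theta_j$ on the $j$th pair, and vanishes on the earlier pairs. To check this, note that it is feasible because $\theta_j\le2$. Its residual has inner product $\theta_j(f(o)-f(a_j))\le\theta_jb_j$ with every feasible $f$, with equality at the proposed solution.

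If $j\ge q/2$, then $\theta_j>1$, so some iterate exceeds $1$ at $a_j'$. Choose $\eta_1,\eta_2,\dots,\eta_q$ in turn, each positive and so small that the finitely many strict inequalities already obtained remain true.

The solution of the full problem is the case $j=q$, so $g^*(a_j')=0$ for $j<q$. The left side of (6.1) is therefore at least $q/4$. On the other hand, $\|g-g^*\|_p^p=2^p(q^{p-1}+1)$. Letting $q\to\infty$ disproves (6.1) for every $p<2$.

We have not determined whether the $L^p$ form of (5.1) holds for shifted isotonic cones when $p>2$, or for unshifted ones when $1<p<2$. Nor do we know the best dependence of the constants on $r$.
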